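# The Minimax Error of Lipschitz Omniprediction, Uniformly in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivkin, Okoroafor, and Kim [ROK26] determined the sample complexity of $K$-class omniprediction for Lipschitz losses, up to logarithmic factors and unspecified functions of $K$. We determine the minimax error up to *universal* constants, simultaneously for all $K\ge3$, all sample sizes $n\ge2$, and all benchmark class sizes $N\ge K$. The error is $\Theta(\min\{1,\rho(n,K)+\sqrt{\log N/n}\})$, where

$$
\rho(n,K)=\begin{cases}\sqrt{\dfrac{\log K\cdot\log(eK/\log n)}{\log n}}, & \log n\le K,\\[3mm] \dfrac{n^{-1/(K-1)}+\sqrt{\log K}\; n^{-2/(K+2)}}{\sqrt K}, & \log n>K.\end{cases}
$$

In particular, at a fixed small accuracy $\varepsilon$, the cost of many labels is $K^{\Theta(\log K/\varepsilon^2)}$ samples. This is far below exponential in $K$, yet superpolynomially more than the cost of learning a separate rule for each loss. The formula also identifies both $K$-dependent constants of [ROK26] up to factors $e^{O(K)}$, and it removes the factor $\log^2(1/\varepsilon)$ from their bound for four labels.

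## 1 Introduction

An omnipredictor [Gop+22] is a forecast that many decision makers can share. Each of them treats it as the true label distribution, best-responds under their own loss, and does about as well as any rule in a benchmark class.

Let $\Delta_K$ be the simplex of distributions on $[K]$. Let $\mathcal L_{\rm Lip}$ consist of the losses $\ell:\Delta_K\times[K]\to[-1,1]$ that are 1-Lipschitz in the action for the Euclidean norm. Write $\mathrm{BR}_\ell(p)$ for an action minimizing $\mathbb E_{y\sim p}\,\ell(a,y)$.

**Definition 1.1 (Omniprediction error).** For a distribution $\mathcal D$ on $\mathcal X\times[K]$, a class $\mathcal H$ of maps $\mathcal X\to\Delta_K$, and a possibly randomized predictor $p$, let

$$\mathrm{OmniReg}(p)=\sup_{\ell\in\mathcal L_{\rm Lip},\,h\in\mathcal H}\mathbb E\big[\ell(\mathrm{BR}_\ell(p(x)),y)-\ell(h(x),y)\big].$$

The *minimax error* from $n$ independent examples is

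$$\mathcal E(n,K,N)=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \mathbb E[\mathrm{OmniReg}(p)].$$

The *sample complexity* $n^*(\varepsilon,K,N)$ is the least $n$ with $\mathcal E(n,K,N)\le\varepsilon$.

The main theorem of [ROK26] states that, apart from a term for the hypothesis class, the sample complexity lies between $c_K\varepsilon^{-\max\{K-1,(K+2)/2\}}$ and $\tilde O(C_K\varepsilon^{-\max\{K-1,(K+2)/2\}})$. This settles the exponent when $K$ is fixed and $\varepsilon\to0$. It says much less when $K$ is large. The factors $c_K$ and $C_K$ are unspecified, and the grids in the lower bound contain a single point unless $\varepsilon\lesssim K^{-2}$.

**Our Question.** What is the minimax error when $K$ is a parameter? In particular, does a fixed accuracy require exponentially many samples in $K$?

### 1.1 Main Results

Throughout, $c$, $C$, and the constants hidden by $O,\Theta,\lesssim,\asymp$ are universal. They never depend on $K$. The function $\rho$ is defined in the abstract.

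**Theorem 1.2 (Minimax error of Lipschitz omniprediction).** *For all $K\ge3$, $N\ge K$, and $n\ge2$,*

$$\mathcal E(n,K,N)\asymp\min\Big\{1,\ \rho(n,K)+\sqrt{\tfrac{\log N}{n}}\Big\}.$$

*The upper bound also holds for $2\le N<K$.*

Solving for $n$ gives the following.

**Corollary 1.3 (Sample complexity).** *There is a universal $\varepsilon_0>0$ such that the following hold for $N\ge K\ge3$.*

*(a) If $\varepsilon\le\varepsilon_0\sqrt{\log K/K}$, then*

$$n^*=\Big(\frac{\Theta(1)}{\varepsilon\sqrt K}\Big)^{K-1}+\Big(\frac{\Theta(1)\sqrt{\log K}}{\varepsilon\sqrt K}\Big)^{(K+2)/2}+\Theta\Big(\frac{\log N}{\varepsilon^2}\Big).$$

*(b) If $\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-3}$, then*

$$n^*=K^{\Theta(\log K/\varepsilon^2)}+\Theta\Big(\frac{\log N}{\varepsilon^2}\Big).$$

**High accuracy.** Part (a) makes the $K$-dependence in [ROK26] explicit and has no factor of $\log(1/\varepsilon)$. For $K=4$ it gives $\Theta(\varepsilon^{-3}+\varepsilon^{-2}\log N)$, whereas their first term is $\varepsilon^{-3}\log^2(1/\varepsilon)$.

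**Many labels.** Both bounds in part (b) are new. For comparison, $K^{O(1/\varepsilon^2)}+O(\varepsilon^{-2}\log N)$ samples suffice to learn a separate rule for every loss at once (Remark 2.3). Sharing one predictor therefore has a superpolynomial cost in $K$.

**Scope.** The upper bounds extend to classes of finite fat-shattering dimension (Section 3.6). We do not treat $K=2$ or computational cost. Once $K$ varies, the norm in the definition of $\mathcal L_{\rm Lip}$ matters, and we keep the Euclidean norm of [ROK26].

**Organization of Manuscript.** Section 2 collects geometric tools. Sections 3 and 4 prove the upper and lower bounds, with some proofs deferred to the appendices.

### 1.2 Technical Overview of Contributions

#### 1.2.1 The algorithm

The algorithm of [ROK26] trains a base prediction and reports it after one fixed smoothing step. We train the base prediction against a whole *family* of reporting rules, and choose a mixture of rules after training. By the minimax theorem, it suffices that each average of losses is served well by some rule in the family.

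We use three families.

- When $\log n\le K$, we report the empirical distribution of a few labels drawn from the base prediction.
- When $\log n>K$, we round to a net of the graph of the Bayes risk's gradient. A net of mesh $\tau$ costs only order $\tau^2$ in loss.
- When $K=4$, we vary the smoothing width. Narrow widths are confined to slabs, on which the decision weights have smaller covers.

#### 1.2.2 Lower bounds

Each context has a public label distribution, which carries half of the mass, and one hidden label, which carries the other half. Losses with at most $K$ relevant actions force the prediction to approximate the public part. The prediction then identifies its context within a very large code.

A final loss offers one action per context, and this action is penalized on that context's hidden label. At an unseen context, the prediction puts too little mass on the hidden label to notice the penalty. Its best response then does worse than a constant benchmark.

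### 1.3 Related Works

**Omniprediction.** Omniprediction was introduced in [Gop+22] and connected to outcome indistinguishability in [Gop+23]. Near-optimal binary rates appear in [OKK25]. Hu, Tian, and Yang [HTY26] gave a multi-class algorithm using about $\varepsilon^{-(K+1)}$ samples.

The closest work is [ROK26]. From it we take chained exponential weights, the idea of training against averaged decision weights, and the use of hidden labels in lower bounds. The results of theirs that we invoke are stated where they are used.

**Calibration with many outcomes.** Calibration by itself can be achieved in $K^{\mathrm{poly}(1/\varepsilon)}$ rounds [Pen25; FGMS25; FM26]. These results do not compete with a hypothesis class, and [HTY26] notes the difficulty of combining them with multiaccuracy. Decision calibration for a bounded number of actions is studied in [Zha+21]. The threshold losses in Section 4.2 are sums of two-action losses like those in [Kle+23].

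**Smoothing and convex approximation.** Other works add noise to forecasts to protect decision makers [HWY25; FLMS26]. Our resampling rule is based on Maurey's empirical method [Pis81]. Our rounding rule uses Minty's parametrization of a monotone graph [Min62], in the manner of the polytope approximations of [Dud74; BI75].

## 2 Preliminaries

Write $\ell(a)=(\ell(a,y))_{y\in[K]}$. The *properized loss* and the *Bayes risk* are

$$\ell^{\rm pr}(p)=\ell(\mathrm{BR}_\ell(p)),\qquad \underline L_\ell(q)=\min_a\langle\ell(a),q\rangle .$$

The Bayes risk is concave. Our upper bounds hold simultaneously for all measurable ways of breaking ties in $\mathrm{BR}_\ell$. Our lower bounds hold for each of them.

For a class $\mathcal F$ of vector-valued functions, let $\mathrm{Ent}(\mathcal F,u)$ be the logarithm of twice its $u$-covering number in the supremum norm. Define

$$\Gamma(\mathcal F,\eta)=\sum_{u\in\{1,1/2,1/4,\dots\},\ u\ge\eta/2}u\sqrt{\mathrm{Ent}(\mathcal F,u)}\ \le\ 2\sqrt{\mathrm{Ent}(\mathcal F,\eta/2)}.$$

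Let $P(u)$ be the least number of closed Euclidean $u$-balls, centered in $\Delta_K$, that cover $\Delta_K$. Let $\mathcal T_k$ be the set of empirical distributions of $k$ labels.

**Lemma 2.1 (Covers and packings).**

1. *$P(k^{-1/2})\le|\mathcal T_k|\le K^k$. If $k\le K$, then $|\mathcal T_k|\le(2eK/k)^k$.*
2. *If $u\le K^{-1/2}$, then $P(u)\le(2e)^K(3/(u\sqrt K))^{K-1}$.*
3. *If $u\le1$, then $\mathrm{Ent}(\mathcal L_{\rm Lip},u)\le CK\,P(u/8)$.*
4. *A bounded set of volume $V$ in a $d$-dimensional Euclidean space contains at least $V\big(\sqrt{d/(2\pi e)}/u\big)^d$ points at mutual distance at least $u$.*

*Proof.* (1) The empirical distribution of $k$ draws from $q$ has mean squared distance at most $1/k$ from $q$. Also $|\mathcal T_k|=\binom{K+k-1}{k}$.

(2) Apply (1) with $k=K$. Then bound the number of $u$-separated points in each ball by volume.

(3) This is the classical argument of [KT59]. Take an optimal $u/8$-cover of $\Delta_K$ and join centers at distance at most $u/4$. The resulting graph is connected. For each label, round the losses at the centers down to multiples of $u/2$. Losses with the same rounded values differ by at most $u$ everywhere. Along a spanning tree, there are $O(1/u)$ choices at the root and three at each other center. Finally, $P(u/8)\gtrsim1/u$.

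(4) The $u$-balls around a maximal separated set cover the set, and each has volume at most $(u\sqrt{2\pi e/d})^d$. ∎

Parts 2 and 3 give $\mathrm{Ent}(\mathcal L_{\rm Lip},u)\le C^K\max\{1,(u\sqrt K)^{-(K-1)}\}$. Summing geometric series yields

$$\Gamma(\mathcal L_{\rm Lip},\eta)^2\le C^K\eta^2(\eta\sqrt K)^{-(K-1)}\qquad(K\ge4,\ \eta\le K^{-1/2}).\tag{2.1}$$

**Lemma 2.2 (Gaussian width).** *For $\ell\in\mathcal L_{\rm Lip}$, labels $y_1,\dots,y_k$, and independent standard Gaussians $g_i$,*

$$\mathbb E\sup_{a\in\Delta_K}\sum_{i=1}^k g_i\,\ell(a,y_i)\le\sqrt{2k\log K}.$$

*Proof.* The increments have variance at most $k\|a-a'\|_2^2$. By the Sudakov–Fernique inequality [Ver18], the expectation is at most $\sqrt k\,\mathbb E\sup_a\langle g',a\rangle$, where $g'$ is standard Gaussian in $\mathbb R^K$. This supremum is the maximum of $K$ standard Gaussians. ∎

We also use *Sudakov's minoration* [Ver18]: if $\mathbb E\sup_{s\in S}\langle g,s\rangle\le w$, then $S$ is covered by $\exp(Cw^2/r^2)$ Euclidean balls of radius $r$.

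**Remark 2.3.** Lemma 2.1 and Hoeffding's inequality give uniform convergence over all pairs $(\ell,h)$ from $K^{O(1/\varepsilon^2)}+O(\varepsilon^{-2}\log N)$ samples. With that many samples, empirical risk minimization for each loss separately succeeds for all losses at once.

Also, Theorem 1.2 needs some lower bound on $N$. When $N=1$, group contexts by the point of an $\varepsilon/2$-cover nearest to $h(x)$, and predict each group's label frequencies. This needs only $K^{O(1/\varepsilon^2)}$ samples.

## 3 Upper bounds

### 3.1 Main result

**Theorem 3.1.** *Let $K\ge3$, $n\ge2$, $|\mathcal H|\le N$, and $0<\delta<1$. There is a learner that, for every $\mathcal D$, achieves with probability at least $1-\delta$*

$$\mathrm{OmniReg}(p)\le C\Big(\rho(n,K)+\sqrt{\tfrac{\log(2N/\delta)}{n}}\Big).$$

The learner does not depend on $\delta$, and the error never exceeds 2. Integrating the tail therefore gives the upper bound in Theorem 1.2.

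### 3.2 Choosing the reporting rule after training

Fix $0<\eta\le1$ and a finite $\eta$-net $G\subset\Delta_K$ in the $\ell_1$ norm. A *reporting rule* $\kappa$ assigns to each $q\in G$ a distribution $\kappa(q)$ on $\Delta_K$. Its *decision weight* and *distortion* for a loss $\ell$ are

$$w_{\ell,\kappa}(q)=\mathbb E_{p\sim\kappa(q)}\,\ell^{\rm pr}(p),\qquad D_{\ell,\kappa}(q)=\langle w_{\ell,\kappa}(q),q\rangle-\underline L_\ell(q).$$

A finite family $\mathcal R$ of rules *has distortion $\beta$* if, for every finitely supported distribution $\nu$ on $\mathcal L_{\rm Lip}$, some $\kappa\in\mathcal R$ satisfies

$$\mathbb E_{\ell\sim\nu}D_{\ell,\kappa}(q)\le\beta\quad\text{for all }q\in G.$$

Write $\mathcal W=\{w_{\ell,\kappa}:\ell\in\mathcal L_{\rm Lip},\ \kappa\in\mathcal R\}$.

**Theorem 3.2 (Reduction).** *If $\mathcal R$ has distortion $\beta$, there is a learner that achieves, with probability at least $1-\delta$,*

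$$\mathrm{OmniReg}(p)\le\beta+C\eta+C\,\frac{\Gamma(\mathcal W,\eta)+\Gamma(\mathcal L_{\rm Lip},\eta)+\sqrt{\log(2N/\delta)}}{\sqrt n}.$$

*Proof.* **Tests.** Let $\mathcal F$ consist of the functions $f(x,q)=w_{\ell,\kappa}(q)-\ell(h(x))$. Put $J=\lfloor\log_2(1/\eta)\rfloor$ and $u_j=2^{-j}$. For $0\le j\le J$, choose a $u_j$-cover $\mathcal F_j$ of $\mathcal F$, with values in $[-2,2]^K$, such that

$$\log|\mathcal F_j|\le m_j:=\mathrm{Ent}(\mathcal W,u_j/2)+\mathrm{Ent}(\mathcal L_{\rm Lip},u_j/2)+\log N.$$

Let $\mathcal B_0=\mathcal F_0$. For $j\ge1$, let $\mathcal B_j$ consist of the elements of $\mathcal F_j-\mathcal F_{j-1}$ of norm at most $3u_j$. Then $\log|\mathcal B_j|\le2m_j$. Every $f\in\mathcal F$ is within $u_J<2\eta$ of a sum $\sum_jb_j$ with $b_j\in\mathcal B_j$.

**Training.** Run exponential weights on each $\mathcal B_j$, with the payoffs defined below. In round $t$, let $b_{j,t}$ be the weighted average at level $j$. Put $F_t=\sum_jb_{j,t}$, so that $\|F_t\|_\infty\le6$. For every $x$, choose the law of a random $q_t(x)\in G$ so that

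$$\mathbb E\,\langle F_t(x,q_t(x)),\,e_y-q_t(x)\rangle\le6\eta\quad\text{for all }y.\tag{3.1}$$

This law exists by the minimax theorem: against any distribution of $y$, play the nearest point of $G$. On receiving $(x_t,y_t)$, draw $\hat q_t$ from the law of $q_t(x_t)$. Give each test $b$ the payoff

$$\pi_t(b)=\langle b(x_t,\hat q_t),e_{y_t}-\hat q_t\rangle.$$

The regret bound for exponential weights gives

$$\sum_t\pi_t(b)\le\sum_t\pi_t(b_{j,t})+Cu_j\sqrt{nm_j}\qquad(b\in\mathcal B_j).$$

**Passing to the population.** Let $\bar b_t=\mathbb E[b(x,q_t(x))_y]$, where $(x,y)\sim\mathcal D$ is fresh and the rule $q_t$ is held fixed. The variables $\xi_t(b)=\bar b_t-b(x_t,\hat q_t)_{y_t}$ are martingale differences, bounded by $6u_j$ for $b\in\mathcal B_j$. By Azuma's inequality, a union bound, and (3.1), with probability at least $1-\delta$,

$$\sum_t\xi_t(b)\le Cu_j\sqrt{n\,(m_j+j+\log(2/\delta))}\quad\text{for all }j\text{ and }b\in\mathcal B_j,$$

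$$\sum_t\pi_t(F_t)\le6\eta n+C\sqrt{n\log(2/\delta)}.$$

We have $\bar b_t-\langle b(x_t,\hat q_t),\hat q_t\rangle=\xi_t(b)+\pi_t(b)$. Summing over rounds and levels gives, for all $f\in\mathcal F$,

$$\frac1n\sum_t\bar f_t\le\frac1n\sum_t\langle f(x_t,\hat q_t),\hat q_t\rangle+\mathrm{err},\tag{3.2}$$

where $\mathrm{err}$ is the bound in the theorem without the term $\beta$. For $f=w_{\ell,\kappa}-\ell\circ h$, the summand on the right is at most $D_{\ell,\kappa}(\hat q_t)$.

**Output.** Consider the vectors $\big(\frac1n\sum_tD_{\ell,\kappa}(\hat q_t)\big)_{\kappa\in\mathcal R}$, one for each loss. Every point of their closed convex hull has a coordinate at most $\beta$. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal R$ with

$$\mathbb E_{\kappa\sim\lambda}\frac1n\sum_tD_{\ell,\kappa}(\hat q_t)\le\beta\quad\text{for every }\ell.$$

On input $x$, the predictor draws $t$ uniformly from $[n]$, draws $\kappa\sim\lambda$, and reports a sample from $\kappa(q_t(x))$. Inequality (3.2) holds for all $\kappa$ at once, so we may average it over the data-dependent $\lambda$. The left side becomes the regret of this predictor for $(\ell,h)$. ∎

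### 3.3 Reporting by resampling

**Lemma 3.3.** *Let $\kappa(q)$ report the empirical distribution of $k$ independent labels drawn from $q$. The family $\{\kappa\}$ has distortion $4\sqrt{\log K/k}$, and*

$$\mathrm{Ent}(\mathcal W,\eta/2)\le CK|\mathcal T_k|\log(2/\eta).$$

*Proof.* We have $\langle\ell^{\rm pr}(p),q\rangle=\underline L_\ell(p)+\langle\ell^{\rm pr}(p),q-p\rangle$. Concavity gives $\mathbb E\,\underline L_\ell(p)\le\underline L_\ell(q)$. By Gaussian symmetrization and Lemma 2.2,

$$D_{\ell,\kappa}(q)\le\mathbb E\sup_a\langle\ell(a),q-p\rangle\le\frac{\sqrt{2\pi}}k\,\mathbb E\sup_a\sum_{i=1}^kg_i\,\ell(a,y_i)\le4\sqrt{\frac{\log K}k}.$$

The weight $w_{\ell,\kappa}(q)$ is an average of the vectors $\ell^{\rm pr}(p)$, $p\in\mathcal T_k$, with coefficients that do not depend on $\ell$. Rounding their $K|\mathcal T_k|$ entries gives the cover. ∎

### 3.4 Reporting by rounding

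**Lemma 3.4.** *For $0<\tau\le1$, there is a family with distortion $\tau^2\sqrt{\log K/K}+2\eta$ and*

$$\mathrm{Ent}(\mathcal W,\eta/2)\le(C/\tau)^K\log(2/\eta).$$

*Proof.* Fix $\nu$ and put $s(q)=\mathbb E_{\ell\sim\nu}\,\ell^{\rm pr}(q)$. Then $\langle s(v),v\rangle\le\langle s(q),v\rangle$ for all $q,v$. Define

$$\Psi(q)=\sqrt K\,q-\frac{s(q)}{\sqrt{\log K}}.$$

Apply Lemma 2.2 with each label used once, and average over $\nu$. This gives $\mathbb E\sup_q\langle g,s(q)\rangle\le\sqrt{2K\log K}$. By Sudakov's minoration, $s(G)/\sqrt{\log K}$ is covered by $C^K$ unit balls. By Lemma 2.1(1), so is $\sqrt K\,G$. Hence $\Psi(G)$ is covered by $C^K$ balls of radius 2.

A volume argument now gives $V\subseteq G$ with $|V|\le M:=\lceil(C/\tau)^K\rceil$ such that every $q\in G$ has some $v\in V$ with $\|\Psi(q)-\Psi(v)\|_2\le\tau$. For this $v$,

$$\langle s(v)-s(q),q\rangle\le\langle s(v)-s(q),q-v\rangle\le\frac14\sqrt{\frac{\log K}K}\,\|\Psi(q)-\Psi(v)\|_2^2\le\tau^2\sqrt{\frac{\log K}K}.$$

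The middle step is $4\langle a,b\rangle\le\|a+b\|_2^2$, with $a=\sqrt K(q-v)$ and $b=(s(v)-s(q))/\sqrt{\log K}$.

We now define the family. Fix an $\eta$-net of $[-1,1]^K$ in the supremum norm, of size at most $(2/\eta)^K$. A rule is specified by $v_1,\dots,v_M\in G$ and net points $c_1,\dots,c_M$. At $q$, it reports $v_i$ for the first $i$ minimizing $\langle c_i,q\rangle$. Listing $V$, with repetitions if necessary, and taking $c_i$ within $\eta$ of $s(v_i)$ gives the stated distortion.

A decision weight is determined by the $c_i$ and the vectors $\ell^{\rm pr}(v_i)$. Rounding the latter gives $\mathrm{Ent}(\mathcal W,\eta/2)\le CKM\log(2/\eta)$. ∎

### 3.5 The resulting error bound

The third family handles four labels. It is constructed in Appendix A.

**Lemma 3.5.** *For $K=4$ and $\eta\le1/8$, there is a family with distortion $16\eta$ and $\Gamma(\mathcal W,\eta)\le C\eta^{-1/2}$.*

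*Proof of Theorem 3.1.* We omit the term $\sqrt{\log(2N/\delta)/n}$, which appears in every case.

**Case 1: $\log n\le K$.** We prove slightly more. For any $n\ge2$, put $m=\min\{\log n,K\}$ and $\Lambda=\log(eK/m)$. We show that error $O(\sqrt{\Lambda\log K/m})$ is achievable.

Let $k=\lfloor c_1m/\Lambda\rfloor$ for a small constant $c_1\le1/256$. If $k<\log K$, the claimed bound is at least a constant, and there is nothing to prove. Otherwise use Lemma 3.3 with $\eta=\sqrt{\log K/k}\in[k^{-1/2},1]$.

Lemma 2.1 gives $P(\eta/16)\le|\mathcal T_{256k}|\le(eK/k)^{256k}$. Also $\eta^{-2}\le K\le(eK/k)^k$. Therefore

$$\eta^{-2}\big(\Gamma(\mathcal W,\eta)+\Gamma(\mathcal L_{\rm Lip},\eta)\big)^2\le(eK/k)^{Ck}.\tag{3.3}$$

Since $z\log(eK/z)$ increases on $(0,K]$,

$$k\log(eK/k)\le c_1m\Big(1+\frac{\log(\Lambda/c_1)}\Lambda\Big)\le c_1\big(2+\log(1/c_1)\big)m.$$

For small $c_1$, the right side of (3.3) is thus at most $e^m\le n$. Theorem 3.2 gives error $O(\eta)$, as required.

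**Case 2: $\log n>K\ge16$.** Put $\theta=n^{-1/(K-1)}$, and note that $\theta^2\le n^{-2/(K+2)}$. Let $A$ be a large constant. If $A\theta^{3/4}>1$, then $\rho\gtrsim\sqrt{\log K/K}$, and the bound from Case 1 suffices.

Otherwise use Lemma 3.4 with $\eta=A\theta/\sqrt K\le K^{-1/2}$ and $\tau=A\theta^{1-4/K}\le1$. For large $A$, (2.1) gives $\Gamma(\mathcal L_{\rm Lip},\eta)^2\le\eta^2n$. Since $\log(2/\eta)\le2\sqrt K/\theta$, we also have

$$\Gamma(\mathcal W,\eta)^2\le8\sqrt K\,(C/A)^K\theta^{3-K}\le A^2\theta^{3-K}/K=\eta^2n.$$

Theorem 3.2 gives error $O\big((\theta+\sqrt{\log K}\,\theta^{2-8/K})/\sqrt K\big)$. If $\theta\ge1/K$, then $\theta^{-8/K}\le4$. If $\theta<1/K$, then $\sqrt{\log K}\,\theta^{1-8/K}\le1$. In both cases the error is $O(\rho)$.

**Case 3: $\log n>K=4$.** Lemma 3.5, (2.1), and Theorem 3.2 give error $O(\eta+(\eta n)^{-1/2})$. Take $\eta=n^{-1/3}/8$.

**Case 4: $\log n>K$, with $K=3$ or $5\le K\le15$.** Here we invoke [ROK26, Lemmas 3.14, 3.16, and A.1], combined as in the proof of their Theorem 3.1. For $0<r\le1/2$, they give, with probability at least $1-\delta$, error at most

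$$C_K\Big(r+\frac{f_K(r)+\sqrt{\log(2N/\delta)}}{\sqrt n}\Big),\qquad f_3(r)=r^{-1/4},\quad f_K(r)=r^{-(K-3)/2}\ \ (K\ge5).$$

Take $r=n^{-2/5}/2$ for $K=3$, and $r=n^{-1/(K-1)}/2$ otherwise. Only finitely many values of $K$ occur, so the constant is universal. ∎

### 3.6 Extending to infinite hypothesis classes

Let $d$ be the fat-shattering dimension of $\mathcal H$ at scale $c\varepsilon/K$. Under the usual measurability assumption, [ROK26, Lemma 3.17] uses

$$O\big(K^2\varepsilon^{-2}(d\log(2K/\varepsilon)+\log(2K/\delta))\big)$$

contexts to build $\widehat{\mathcal H}\subseteq\mathcal H$ with $\log|\widehat{\mathcal H}|=O(1+Kd\log(2K/\varepsilon))$. With probability at least $1-\delta$, every $h\in\mathcal H$ is within $\varepsilon/8$ of $\widehat{\mathcal H}$ in expected $\ell_1$ distance.

The losses are Lipschitz, so it suffices to apply Theorem 3.1 to $\widehat{\mathcal H}$ on fresh examples. Taking $\delta=\varepsilon/16$, the upper bounds of Corollary 1.3 hold with $\log N$ replaced by $K^2(d+1)\log(2K/\varepsilon)$.

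## 4 Lower bounds by forcing identification

### 4.1 Menus and codes

A *menu* is a finite set $A\subset\Delta_K$ together with a map $\ell_0:A\to[-10,10]^K$ satisfying $\|\ell_0(a)-\ell_0(a')\|_\infty\le20\|a-a'\|_2$. The last condition is automatic when $A$ consists of vertices.

**Lemma 4.1.** *For every menu, $\ell_0/200$ extends to a loss in $\mathcal L_{\rm Lip}$ all of whose best responses lie in $A$.*

In this subsection and the next, $K$ is at least a large universal constant $K_0$. Put

$$L=\lfloor\log_2K\rfloor-1,\qquad b=\lfloor(K-K^{3/4})/L\rfloor.$$

Divide the first $Lb$ labels into blocks $B_1,\dots,B_L$ of size $b$. The remaining labels form a set $R$ with $K^{3/4}\le|R|\le K^{3/4}+L$. For $z\in\mathbb R^K$, let $z^{(i)}\in\mathbb R^b$ be its restriction to $B_i$.

A *$(k,\tau)$-code* is a set of vectors in $[0,1/k]^K$ that vanish on $R$, have sum $1/(2L)$ on each block, and are at mutual Euclidean distance at least $\tau/\sqrt k$.

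**Lemma 4.2 (Large codes).**

1. *If $k\le Lb$ is a positive multiple of $2L$, there is a $(k,1/2)$-code of size at least $(eK/k)^{k/48}$.*
2. *For $0<\tau\le1$, there is an $(Lb,\tau)$-code of size at least $(5\tau)^{-L(b-1)}$.*

Both lemmas are proved in Appendix B.

### 4.2 The main construction

**Proposition 4.3.** *Let $L\le k\le K$ and $(\log K)^{-3/4}\le\tau\le1$. If there is a $(k,\tau)$-code $\mathcal X$ with $|\mathcal X|\ge10n$, then*

$$\mathcal E(n,K,K)\ge c\,\tau^2\sqrt{L/k}.$$

*Proof.* Put

$$\gamma=\frac1{\sqrt{kL}},\qquad\alpha=L\gamma=\sqrt{L/k}\le1,\qquad\omega=\frac{\tau^2}{64},\qquad\zeta=\frac{\sqrt\omega}{20}.$$

**Hard distribution.** Choose independent uniform hidden labels $\sigma(x)\in R$ for $x\in\mathcal X$. Under $\mathcal D_\sigma$, the context is uniform on $\mathcal X$ and the label distribution is

$$p^*(x)=x+\tfrac12e_{\sigma(x)}.$$

**Hypotheses.** There is a multiset $S$ of $O(b)$ vectors in $\{\pm1\}^b$ with the following property. For all $z,z'\in\mathbb R^b$ with $\|z'\|_2^2\le\gamma^2/2$, at least one eighth of the $v\in S$ satisfy

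$$|\langle v,z\rangle|\ge\|z\|_2/2\quad\text{and}\quad|\langle v,z'\rangle|\le4\gamma.\tag{4.1}$$

Indeed, for uniform $v$, the Paley–Zygmund and Chebyshev inequalities give (4.1) probability at least $3/16-1/32$. These events are fixed Boolean combinations of four halfspaces, so they have VC dimension $O(b)$. By the Vapnik–Chervonenkis theorem, some sample of size $O(b)$ approximates all their probabilities within $1/32$.

Let $\Theta$ be the set of multiples of $\zeta\gamma$ in $[-5\gamma,5\gamma]$, so that $|\Theta|\le11/\zeta$. For $v\in S$ and $\theta\in\Theta$, define a menu whose actions are the sign vectors $s\in\{\pm1\}^L$, placed at distinct vertices. Under a label distribution $p$, the expected loss of $s$ is

$$-\sum_{i=1}^Ls_i\big(\langle v,p^{(i)}\rangle-\theta\big).\tag{4.2}$$

Taking $p=e_y$ defines the loss, and its absolute value is at most $1+5\alpha\le6$. Let $h_{v,\theta}(x)$ be an optimal action under $p^*(x)$. It can be chosen without knowing $\sigma$, since (4.2) ignores the coordinates in $R$.

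Let $\mathcal H$ consist of these hypotheses and the constant $h_0\equiv e_1$. Then $|\mathcal H|\le Cb/\tau+1\le K$ for $K\ge K_0$.

Suppose that a learner has expected error at most $\varepsilon=c\,\omega\alpha$ on every $\mathcal D_\sigma$, where $c$ is small. By Lemma 4.1, its expected regret on each menu is at most $200\varepsilon$, against any hypothesis in $\mathcal H$ with values in that menu. Below, probabilities are over $\sigma$, the training run, a fresh context $x$, and the report $p=p(x)$.

**Step 1: most blocks are predicted accurately.** Put

$$d_i=\min\{1,\|p^{(i)}-x^{(i)}\|_2/\gamma\},\qquad X=\frac1L\sum_id_i^2.$$

Given $x$ and $p$, the regret on menu (4.2) against $h_{v,\theta}$ is a sum of nonnegative terms, one per block. The $i$-th term equals $2|\langle v,x^{(i)}\rangle-\theta|$ whenever $\theta$ lies strictly between $\langle v,x^{(i)}\rangle$ and $\langle v,p^{(i)}\rangle$.

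Suppose $d_i\ge4\zeta$. Since $\|x^{(i)}\|_2^2\le\gamma^2/2$, we may apply (4.1) with $z=p^{(i)}-x^{(i)}$ and $z'=x^{(i)}$. For each $v$ satisfying (4.1), consider the thresholds on the side of $\langle v,p^{(i)}\rangle$ whose distance from $\langle v,x^{(i)}\rangle$ lies in $[d_i\gamma/4,d_i\gamma/2)$. There are at least $d_i/(8\zeta)$ of these in $\Theta$, and each contributes at least $d_i\gamma/2$. Averaged over $(v,\theta)$, the $i$-th term is at least

$$\frac18\cdot\frac{d_i}{88}\cdot\frac{d_i\gamma}2=\frac{d_i^2\gamma}{1408}.$$

Summing over blocks gives $\alpha(\mathbb EX-16\zeta^2)/1408\le200\varepsilon$. Since $16\zeta^2=\omega/25$, a small $c$ ensures $\mathbb EX\le\omega/10$. So the event $E_1=\{X\le\omega\}$ has probability at least $9/10$.

**Step 2: small sets of blocks receive little mass.** Consider a menu with the zero loss vector at $e_1$. For each $I\subseteq[L]$ with $|I|\le\omega L$, it has an action at another vertex, with loss

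$$\omega-\mathbf 1\{y\in B_I\},\qquad B_I=\bigcup_{i\in I}B_i.$$

Each such action has true expected loss at least $\omega/2$. If $p(B_I)>\omega$ for some such $I$, the best response is one of these actions. Comparing with $h_0$, this has probability at most $400\varepsilon/\omega\le1/10$. Let $E_2$ be the complementary event.

**Step 3: the report identifies the context.** Assume $E_1$ and $E_2$. The set $I=\{i:d_i=1\}$ has at most $\omega L$ elements. Hence $p(B_I)\le\omega$ and $x(B_I)\le\omega/2$. On the other blocks,

$$\sum_{i\notin I}\|p^{(i)}-x^{(i)}\|_2^2\le\omega L\gamma^2=\omega/k.$$

Take $x'\in\mathcal X\setminus\{x\}$ and put $D=\|x-x'\|_2\ge\tau/\sqrt k$. Use Cauchy–Schwarz outside $B_I$ and $\|x-x'\|_\infty\le1/k$ on $B_I$. This gives

$$|\langle x-x',p-x\rangle|\le D\sqrt{\frac\omega k}+\frac{3\omega}{2k}\le\frac{D^2}4.$$

Write $Q_p(z)=\frac12\|z\|_2^2-\langle z,p\rangle$. Then

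$$Q_p(x')-Q_p(x)=\frac{D^2}2+\langle x-x',p-x\rangle\ge\frac{\tau^2}{4k}.\tag{4.3}$$

**Step 4: identification is costly.** Let $E_3$ be the event $\alpha\,p_{\sigma(x)}<\tau^2/(4k)$. With probability at least $9/10$, the context $x$ is absent from the sample. Conditionally on this, $\sigma(x)$ is uniform on $R$ and independent of $p$. By Markov's inequality, $E_3$ then fails with probability at most

$$\frac{4k\alpha}{\tau^2|R|}\le\frac{4\sqrt{KL}\,(\log K)^{3/2}}{K^{3/4}}\le\frac1{10}.$$

Thus $E_1\cap E_2\cap E_3$ has probability at least $6/10$.

The final menu depends on $\sigma$. The action $e_1$ has constant loss $1/k$. For each $x'\in\mathcal X$, the action $a_{x'}=p^*(x')$ has loss

$$\ell_0(a_{x'},y)=\tfrac12\|x'\|_2^2-x'_y+\alpha\,\mathbf 1\{y=\sigma(x')\}.$$

This is a menu, for three reasons. The first two terms together are 2-Lipschitz in $x'$. Actions with different hidden labels are at least $1/\sqrt2$ apart. Each $a_{x'}$ is at least $1/2$ away from $e_1$.

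Under $p$, the expected loss of $a_{x'}$ is $Q_p(x')+\alpha p_{\sigma(x')}$. Also $Q_p(x)\le\frac12\|x\|_2^2\le1/(4k)$. So on $E_1\cap E_2\cap E_3$, the action $a_x$ beats $e_1$, and by (4.3) it is the unique best response.

Under $p^*(x)$, every action has expected loss at least $-1/(4k)$, and $a_x$ has expected loss at least $\alpha/2-1/(4k)$. The expected regret against $h_0$ is therefore at least

$$\frac6{10}\cdot\frac\alpha2-\frac5{4k}\ge\frac\alpha4,$$

since $k\alpha\ge L\ge25$. For small $c$ this exceeds $200\varepsilon$, a contradiction. ∎

### 4.3 Completing the lower bound

**Lemma 4.4.** *For all $K\ge3$ and $n\ge1$, we have $\mathcal E(n,K,1)\gtrsim n^{-1/(K-1)}/\sqrt K$.*

*Proof.* We use [ROK26, Lemma B.2]. Suppose that $x_1,\dots,x_M$ and two further points of $\Delta_K$ are $4\beta$-separated, with $\beta\le2/3$. That lemma gives, for every $\sigma\in\{1,2\}^M$, a loss $\ell_\sigma\in\mathcal L_{\rm Lip}$ with

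$$\ell_\sigma(\mathrm{BR}_{\ell_\sigma}(p),\sigma_i)-\ell_\sigma(x_i,\sigma_i)=\beta\,(p_1-\mathbf 1\{\sigma_i=1\})^2\quad\text{for all }p,i.$$

Put $d=K-1$. The simplex has volume $\sqrt K/d!\ge d^{-d}$. By Lemma 2.1(4), we may take $M=2n$ and $4\beta=(4n)^{-1/d}/(5\sqrt d)$.

Use uniform contexts $x_i$, independent fair labels $\sigma_i$, and the identity hypothesis. Regret is nonnegative at every context. At least half the contexts are unseen, and each of those has expected regret at least $\beta/4$. ∎

*Proof of the lower bound in Theorem 1.2.* The proof of [ROK26, Theorem 4.6] uses only two labels to show that error $\varepsilon\le1/16$ requires $n\ge c\log N/\varepsilon^2$. Thus $\mathcal E\gtrsim\min\{1,\sqrt{\log N/n}\}$. It remains to show $\mathcal E(n,K,K)\gtrsim\min\{1,\rho\}$. When $\log n>K$, Lemma 4.4 already gives the first term of $\rho$.

**Bounded $K$.** Let $K<K_0$. If $\log n\le K$, Lemma 4.4 gives a positive constant. If $\log n>K\ge4$, the second term of $\rho$ is at most $\sqrt{\log K_0}$ times the first. For $K=3$, [ROK26, Theorem 4.3] gives $n^*(\varepsilon,3,1)\gtrsim\varepsilon^{-5/2}$ for small $\varepsilon$, so $\mathcal E\gtrsim n^{-2/5}$.

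From now on $K\ge K_0$. Put $c_2=e^{-239}$.

**The range $\log n\le c_2K$.** Here $\Lambda=\log(eK/\log n)\ge240$. Put $k_*=240\log n/\Lambda\le\log n$, and let $k$ be the least multiple of $2L$ that is at least $k_*$. Then $k\le k_*+2L\le Lb$. Lemma 4.2(1) gives a code with

$$\log|\mathcal X|\ge\frac{k_*\log(eK/k_*)}{48}\ge\frac{k_*\Lambda}{48}=5\log n\ge\log(10n).$$

Proposition 4.3 gives $\mathcal E\gtrsim\sqrt{L/(k_*+2L)}\gtrsim\min\{1,\rho\}$.

**The range $c_2K<\log n\le\frac12K\log\log K$.** Put $d=L(b-1)\ge K-2K^{3/4}$ and $\tau=(10n)^{-1/d}/5$. In this range,

$$\tau\asymp n^{-1/K}\asymp n^{-1/(K+2)},\qquad n^{-1/K}\ge(\log K)^{-1/2}.$$

So $\tau\ge(\log K)^{-3/4}$ for large $K_0$. Lemma 4.2(2) and Proposition 4.3 give

$$\mathcal E\gtrsim\sqrt{\log K/K}\;n^{-2/(K+2)}.$$

This is the second term of $\rho$ when $\log n>K$, and it is comparable to $\rho$ when $\log n\le K$.

**The range $\log n>\frac12K\log\log K$.** The ratio of the second term of $\rho$ to the first is

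$$\sqrt{\log K}\;n^{-\frac{K-4}{(K+2)(K-1)}}\le(\log K)^{5/(2K)}\le C.$$

So Lemma 4.4 suffices. ∎

## A Deferred proof from Section 3

We prove Lemma 3.5. The height functions below come from [ROK26, Section 3.4.2]. Here they serve to locate the points where narrow smoothing is needed.

### A.1 Smoothing at one width

Drop one coordinate to identify $\Delta_4$ with $\Sigma=\{q\in\mathbb R^3_{\ge0}:\sum_iq_i\le1\}$, and write $\hat e_y$ for its vertices. Extend $\phi=-\underline L_\ell$ to $\mathbb R^3$ by its formula as a maximum of affine functions. Then $\phi$ is convex, its subgradients lie in $[-2,2]^3$, and $|\phi|\le1$ on $\Sigma$. For almost every $p\in\Sigma$,

$$\ell^{\rm pr}(p)_y=-\phi(p)-\langle\nabla\phi(p),\hat e_y-p\rangle.\tag{A.1}$$

The distortion from reporting such a $p$ at $q$ is $\phi(q)-\phi(p)-\langle\nabla\phi(p),q-p\rangle$. These facts persist under finite averages of losses.

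Let $z=(z'+z'')/2$, where $z'$ is uniform on $\Sigma$, and $z''$ is independent with a fixed $C^\infty$ density supported in $\Sigma$. Then $z$ has a smooth density $\chi$. For $r\le1/2$, *smoothing at width $r$* reports $p=(1-r)q+rz$. Write $w_{\ell,r}$ for its decision weight, and define $\phi_r(q)=\mathbb E\,\phi(p)$ for $q\in\mathbb R^3$.

The function $\phi_r$ is convex, with gradient $(1-r)\mathbb E\nabla\phi(p)\in[-2,2]^3$. Differentiating $\chi$ four times shows that the fifth derivatives of $\phi_r$ are $O(r^{-4})$.

Integration by parts gives

$$\mathbb E\langle\nabla\phi(p),q-p\rangle=-\int\phi(p)\,\mathrm{div}_z\big(\chi(z)(q-z)\big)\,dz.$$

Together with (A.1), this shows that for two losses and $q\in\Sigma$,

$$\|w_{\ell,r}(q)-w_{\tilde\ell,r}(q)\|_\infty\le C\sup_\Sigma|\phi-\tilde\phi|+C\|\nabla\phi_r(q)-\nabla\tilde\phi_r(q)\|_\infty.\tag{A.2}$$

We use two known covering bounds, both for $0<u\le1$.

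- **[Bro76].** For $d\in\{2,3\}$, uniformly bounded and uniformly Lipschitz convex functions on a fixed $d$-dimensional cube have entropy $O(u^{-d/2})$.
- **[ROK26, Lemma 3.11].** For $r\le1/2$, the functions $q\mapsto\mathbb E\nabla\phi((1-r)q+rz')$ on $\Sigma$ have entropy $O(1/(ru^2))$ as the loss varies.

Our report equals $(1-r/2)q'+(r/2)z'$, where $q'=((1-r)q+rz''/2)/(1-r/2)\in\Sigma$. Averaging over $q'$ preserves covers. Hence, on $\Sigma$,

$$\mathrm{Ent}(\{\nabla\phi_r\},u)\le C/(ru^2).\tag{A.3}$$

### A.2 The family and its distortion

Put $J=\lfloor\log_8(1/\eta)\rfloor$ and $r_j=2^j\eta$, so that $r_J\le1/2$. Let $\mathcal C$ be the class of 3-Lipschitz convex functions $[-1,2]^2\to[-20,20]$. For $j<J$, fix a $4^j\eta$-cover $\mathcal C_j\subseteq\mathcal C$ with $\log|\mathcal C_j|\le C/(4^j\eta)$.

After choosing one of the three coordinates, write $q=(t,v)$ with $t$ that coordinate. A *level-$j$ slab* is a set

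$$\big\{(t,v)\in\Sigma:\ |t-2^j(A-A')(v)|\le10\cdot8^j\eta\big\},\qquad A,A'\in\mathcal C_j.$$

A rule is specified by sets $U_0,\dots,U_{J-1}$, where $U_j$ is a union of $12\cdot2^j$ level-$j$ slabs. Put $U_J=\Sigma$. At $q$, the rule smooths at width $r_j$ for the least $j$ with $q\in U_j$. The number of rules satisfies

$$\log|\mathcal R|\le\sum_{j<J}\frac{C2^j}{4^j\eta}\le\frac C\eta.\tag{A.4}$$

Let $\phi$ come from an average of losses. For each coordinate and each $\sigma\in[-2,2]$, the height function

$$H_\sigma(v)=\min_{t\in[-1,2]}\{\phi(t,v)-\sigma t\}$$

belongs to $\mathcal C$. Form $U_j$ by taking one slab for each coordinate and each pair of consecutive points $\sigma<\sigma'$ of $2^{-j}\mathbb Z\cap[-2,2]$. For this slab, choose $A$ and $A'$ within $4^j\eta$ of $H_\sigma$ and $H_{\sigma'}$.

Let $j<J$ and $q\in\Sigma\setminus U_j$. Put $s=8\cdot2^j\eta\le1$. We claim that, along each coordinate, the subgradients of $\phi(\cdot,v)$ over $[t-s,t+s]$ fill an interval of length less than $2^{1-j}$.

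Otherwise, consecutive grid slopes $\sigma<\sigma'$ occur at points $t_\sigma,t_{\sigma'}\in[t-s,t+s]$. Substituting each point into the other minimization gives

$$t_\sigma\le2^j(H_\sigma-H_{\sigma'})(v)\le t_{\sigma'}.$$

Hence $|t-2^j(A-A')(v)|\le s+2\cdot8^j\eta\le10\cdot8^j\eta$. This contradicts $q\notin U_j$ and proves the claim.

Subtract from $\phi$ a supporting affine function at $q$, and call the result $\psi$. By the claim, $0\le\psi\le2^{1-j}s=16\eta$ at the six points $q\pm se_i$. The same bounds then hold on the $\ell_1$-ball of radius $s$ around $q$. A report at width $r_{j+1}$ has $\|p-q\|_1\le s/2$. Its distortion is therefore

$$-\psi(p)+\langle\nabla\psi(p),p-q\rangle\le\psi(2p-q)\le16\eta.$$

A report at width $r_0$ has distortion at most $4\|p-q\|_1\le8\eta$ at every $q$. So the family has distortion $16\eta$.

### A.3 Covering the weights

**Lemma A.1.** *On a fixed level-$j$ slab, the functions $\nabla\phi_{r_j}$ have entropy at most $C4^ju^{-3/2}/\eta$ at scale $u\le1$.*

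*Proof.* Put $r=r_j$, $h=ru^{1/4}$, and $g=2^j(A-A')$. For each integer $m$ with $|m|h\le25\cdot8^j\eta$, consider the function

$$v\mapsto\phi_r(g(v)+mh,\,v)+2^{j+1}(A+A')(v)\quad\text{on }[-1,2]^2.$$

It is convex. Indeed, it is a supremum of functions $2^j(2+\theta)A+2^j(2-\theta)A'+\text{affine}$, with $|\theta|\le2$. Its values and Lipschitz constant are $O(2^j)$.

As the loss varies, these functions therefore have an $hu$-cover of log-size $C2^j/(hu)=Cu^{-5/4}/\eta$. There are $O(4^ju^{-1/4})$ values of $m$. Recording one cover element for each $m$ thus has total log-size $C4^ju^{-3/2}/\eta$.

Suppose two losses have the same record, and let $F=\phi_r-\tilde\phi_r$. Then $|F|\le2hu$ on each surface $t=g(v)+mh$. Interpolate in $t$ through five consecutive surfaces. The interpolation error is $O(h^5r^{-4})=O(hu)$. Hence

$$|F(t,v)|\le Chu\quad\text{whenever }v\in[-1,2]^2\text{ and }|t-g(v)|\le22\cdot8^j\eta.$$

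The function $g$ is $6\cdot2^j$-Lipschitz. So for $q$ in the slab, this region contains the points $q+ahe_i$ with $|a|\le2$. The five-point difference formula gives

$$|\partial_iF(q)|\le C\,hu/h+Ch^4r^{-4}\le Cu.$$

Rescaling $u$ by a constant finishes the proof. ∎

Fix a rule and let $\eta/2\le u\le1$. For $j<J$, Lemma A.1 and (A.3) bound the entropy of $\nabla\phi_{r_j}$ on $U_j$ by

$$\frac C\eta\min\big\{8^ju^{-3/2},\ 2^{-j}u^{-2}\big\}\le\frac C\eta\,2^{-j/5}u^{-19/10}.$$

Here we used $\min\{a,b\}\le a^{1/5}b^{4/5}$. On $U_J$, the bound (A.3) and $2^{-J}\le2\eta^{1/3}$ give entropy $Cu^{-5/3}/\eta$. The functions $\phi$ themselves have entropy $Cu^{-3/2}$ on $\Sigma$.

Add these bounds, and apply (A.2) and (A.4). This gives $\mathrm{Ent}(\mathcal W,u)\le Cu^{-19/10}/\eta$. Therefore

$$\Gamma(\mathcal W,\eta)\le C\eta^{-1/2}\sum_{i\ge0}2^{-i/20}\le C\eta^{-1/2},$$

which proves Lemma 3.5. ∎

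## B Deferred proofs from Section 4

*Proof of Lemma 4.1.* We use the distance penalty from [ROK26, Appendix B.2]. Put $f=\ell_0/200$, which is $1/10$-Lipschitz and bounded by $1/20$. Define

$$\ell(a,y)=\min_{a'\in A}\big\{f(a',y)+\tfrac3{10}\|a-a'\|_2\big\}.$$

This extends $f$ and belongs to $\mathcal L_{\rm Lip}$. For $a\notin A$, let $a_*$ be a nearest point of $A$. Every $a'\in A$ satisfies $\|a'-a_*\|_2\le2\|a-a'\|_2$. Hence $\ell(a,y)\ge f(a_*,y)+\frac1{10}\|a-a_*\|_2$ for every $y$, and $a$ is never a best response. ∎

*Proof of Lemma 4.2.* (1) Put $m=k/(2L)$ and $g=\lfloor b/m\rfloor\ge\max\{2,K/(2k)\}$. Choose $m$ disjoint groups of $g$ labels in each block. There are $w=k/2$ groups in total. A word in $[g]^w$ selects one label from each group, and we give each selected label mass $1/k$. Words at Hamming distance at least $w/4$ give vectors at distance at least $1/(2\sqrt k)$.

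A Hamming ball of radius $w/4$ contains at most $2^{0.82w}(g-1)^{w/4}\le g^{5w/6}$ words. Greedy selection therefore gives at least $g^{k/12}$ words. Finally, $eK/k\le2eg\le g^4$.

(2) Put $k=Lb$ and $d=L(b-1)$. The admissible vectors form a product of $L$ central hyperplane sections of $[0,1/k]^b$. Every central section of a unit cube has volume at least one [Vaa79], so the product has $d$-dimensional volume at least $k^{-d}$. Lemma 2.1(4) gives at least

$$\Big(\frac{\sqrt{d/k}}{\sqrt{2\pi e}\,\tau}\Big)^d\ge(5\tau)^{-d}$$

points at mutual distance at least $\tau/\sqrt k$, using $b\ge4$. ∎
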